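\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\PO}{\mathcal{P}_{\Omega}}
\begin{document}

\title{A Short Convergence Proof for Alternating Iteratively Reweighted
Low-Rank Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A low-rank factorization of unknown rank can be computed by starting with too many
columns and penalizing them jointly in the two factors. Giampouras, Rontogiannis and
Koutroumbas designed three such algorithms, for denoising, matrix completion and
non-negative matrix factorization (NMF). Their main result says that the iterates are
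bounded, that limit points are stationary fixed points, and that a measure of progress
decays at rate $1/K$. We give a short, self-contained proof which uses no second
derivatives and no general convergence theorem. For denoising and matrix completion,
the whole statement follows from one inequality. For NMF we treat the Armijo line
search as it is run, with no extra assumption on the step size. The stated NMF rate is
proved for all large $K$, and for every $K$ up to an explicit factor. This qualification
is necessary: for each $K$, a scalar example violates the NMF bound as originally stated.
\end{abstract}

\section{Introduction}
Low-rank models are a standard way of describing large data matrices, and writing the
unknown as a product of two thin factors makes them cheap to fit. The number of columns
that the factors need is seldom known. In \cite{GRK}, Giampouras, Rontogiannis and
Koutroumbas overestimate it and remove the surplus with a joint column sparsity penalty.
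They obtain alternating iteratively reweighted least squares (AIRLS) algorithms for
denoising and matrix completion, and a projected Newton algorithm for NMF. Their main
theoretical result, \cite[Proposition 3]{GRK}, concerns the convergence of all three.

The proof in \cite{GRK} is modeled on the analysis of softImpute-ALS by Hastie et al.,
\cite{HMLZ}. It computes the exact Hessian with respect to one factor and factorizes its
difference from an approximate Hessian. It then proceeds through separate results on
step sizes, monotonicity, sufficient decrease and fixed points. A later tensor extension,
\cite{RKG}, also compares Hessians, and obtains stationarity from the theory of block
successive upper-bound minimization, \cite{RHL}. That theory does not directly cover
the NMF algorithm, whose step need not minimize an upper bound. This step comes from the
projected Newton method of Bertsekas, \cite{Ber}, whose complexity is studied in
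\cite{WX}. Both of these works treat a single block, and their threshold for active
constraints differs from that of \cite{GRK}.

Here the result is proved directly. The tangent line of the square root replaces the
Hessian computation and gives one descent inequality. For the first two algorithms,
monotonicity, boundedness, the rate and stationarity are all read off from it. For NMF
one more observation is needed: {\it a short step can be rejected only if some coordinate
is small, lies above the threshold, and has a sizeable positive derivative}. The
threshold of \cite{GRK} does not allow this to persist.

Several ingredients are borrowed. The tangent bound is the classical device behind
reweighted least squares, \cite{DDFG,Beck}. The corresponding surrogate is mentioned in
\cite[Remark 3]{GRK}, but is not used in the analysis there. The treatment of missing
entries, the telescoping sum and the control of gradients by steps appear in \cite{HMLZ}.
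Estimating free and active coordinates separately, and noting that projection is harmless
where the derivative is non-positive, go back to \cite{Ber}; see also \cite{WX}. What we
add is the shorter route, the argument for the threshold of \cite{GRK}, and the
correction of the NMF constant.

Sections 2 and 3 recall the problems and the algorithms. Section 4 contains the
convergence result, and Section 5 the scalar example. The proofs are collected in the
Appendix and rely on no cited result.

\section{Low-rank matrix factorization}
Let $\bY\in\mathbb{R}^{m\times n}$ and $\lambda,\eta>0$. Let $\PO$ keep the entries
indexed by $\Omega$ and set the others to zero. For $\bU\in\mathbb{R}^{m\times d}$ and
$\bV\in\mathbb{R}^{n\times d}$, with columns $u_j$ and $v_j$, the cost function is
\begin{equation}\label{cost}
f(\bU,\bV)=\frac12\|\bR\|_F^2+\lambda\sum_{j=1}^d s_j,\qquad
\bR=\PO(\bU\bV^T-\bY),\qquad s_j=\sqrt{\|u_j\|^2+\|v_j\|^2+\eta^2}.
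\end{equation}
With $\bD=\mathrm{diag}(1/s_1,\dots,1/s_d)$, its partial gradients are the continuous maps
\begin{equation}\label{grad}
\nabla_{\bU}f=\bR\bV+\lambda\bU\bD,\qquad \nabla_{\bV}f=\bR^T\bU+\lambda\bV\bD .
\end{equation}

\noindent\textbf{Denoising and matrix completion.} The factors are unconstrained, and a
point is stationary if both gradients vanish. Denoising is the case where $\Omega$
contains all entries.

\noindent\textbf{Low-rank NMF.} All entries are observed and $\bU,\bV\ge0$. A point is
stationary if it satisfies the Karush--Kuhn--Tucker conditions, which read
$\min(\bU,\nabla_{\bU}f)=0$ and $\min(\bV,\nabla_{\bV}f)=0$. Minima and positive parts
$[\,\cdot\,]_+$ of arrays are always taken entrywise.

\section{Minimization algorithms}
Iteration $k\ge0$ consists of two {\it half-steps}. The $\bU$-step starts at
$(\bU_k,\bV_k)$ and produces $\bU_{k+1}$. The $\bV$-step starts at $(\bU_{k+1},\bV_k)$
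and produces $\bV_{k+1}$. We use one notation for both. Let $x$ be the row vectorization
of the factor being updated, $\phi$ the cost as a function of that factor alone, and
$g=\nabla\phi(x)$. At the starting point of the half-step, put
\[
\bH=\bI_m\otimes(\bV^T\bV+\lambda\bD)\quad\text{($\bU$-step)},\qquad
\bH=\bI_n\otimes(\bU^T\bU+\lambda\bD)\quad\text{($\bV$-step)}.
\]
The half-step replaces $x$ by $x-e$, and we write $\Delta=\phi(x)-\phi(x-e)$. As in the
analysis of \cite{GRK}, $d$ is kept fixed.

\subsection{Denoising and matrix completion}
Algorithms 1 (AIRLS) and 2 (AIRLS-MC) minimize the model $\phi(x)-g^Te+\frac12e^T\bH e$.
That is,\footnote{This is their definition in \cite[Sections 3.1 and 3.2]{GRK}. The
pseudocode there has misplaced transposes in Algorithm 1 and omits a factor $\lambda$
from the gradients in Algorithm 2.}
\begin{equation}\label{newton}
\bH e=g.
\end{equation}
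The measure of progress $\delta_k^a$ of \cite{GRK} is the sum of $\frac12e^T\bH e$ over
the two half-steps of iteration $k$.

\subsection{Non-negative matrix factorization}
Algorithm 3 (AIRLS-NMF) starts from $\bU_0,\bV_0\ge0$. Its parameters are $\varepsilon>0$
and $\sigma,\beta\in(0,1)$, where $\beta$ may depend on the factor. Both half-steps of
iteration $k$ use the threshold
\begin{equation}\label{thr}
\epsilon_k=\min\big(\varepsilon,\|\bU_k-\bG_k\|_F^2\big),\qquad
\bG_k=\nabla_{\bU}f(\bU_k,\bV_k).
\end{equation}
A coordinate $i$ is {\it active} if $x_i\le\epsilon_k$ and $g_i>0$. The others are
{\it free} and form the set $F$. Let $\bM$ be $\bH$ with the off-diagonal entries of all
active rows and columns set to zero, and let $p=\bM^{-1}g$. For a trial step size
$\alpha$, put
\[
e=\min(x,\alpha p),\qquad r=\alpha\sum_{i\in F}g_ip_i+\sum_{i\notin F}g_ie_i ,
\]
so that $x-e=[x-\alpha p]_+$. The algorithm accepts the first $\alpha$ among
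$1,\beta,\beta^2,\dots$ that passes the Armijo test
\begin{equation}\label{armijo}
\Delta\ge\sigma r .
\end{equation}
The measure $\delta_k^b$ of \cite{GRK} is the sum of $\frac12e^T\bM e+g^Te$ over the two
half-steps of iteration $k$.

\section{Convergence analysis}
The analysis of all three algorithms rests on the following inequality.

\medskip
{\it Lemma 1: At every point, for either factor and for every vector $e$,}
\begin{equation}\label{descent}
\phi(x)-\phi(x-e)\ \ge\ g^Te-\tfrac12e^T\bH e .
\end{equation}
{\it Proof:} In the Appendix.
\medskip

Write $f_k=f(\bU_k,\bV_k)$ and $\mathcal{S}=\{f\le f_0\}$. On $\mathcal{S}$ we have
$s_j\ge\eta$ and $\sum_js_j\le f_0/\lambda$. Hence
$\|\bU\|_F^2+\|\bV\|_F^2\le f_0^2/\lambda^2$, the set $\mathcal{S}$ is compact, and on it
\begin{equation}\label{spec}
\mu\bI\preceq\bH\preceq L\bI,\qquad\text{where}\quad
\mu=\frac{\lambda^2}{f_0},\quad L=1+\frac{f_0^2}{\lambda^2}+\frac{\lambda}{\eta}.
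\end{equation}
Nothing more is needed for Algorithms 1 and 2.

The next two lemmas concern a half-step of Algorithm 3 from a non-negative point of
$\mathcal{S}$. The matrix $\bM$ is a direct sum of principal submatrices of $\bH$, so it
also obeys (\ref{spec}). We put $\kappa=L/\mu$ and measure the failure of stationarity by
$\rho=\|\min(x,g)\|$.

\medskip
{\it Lemma 2: For every trial step size $\alpha\in(0,1]$,}
\begin{equation}\label{three}
\mu\|e\|^2\le\alpha r,\qquad \alpha\rho^2\le Lr,\qquad g^Te\le\kappa r .
\end{equation}
{\it Proof:} In the Appendix.

\medskip
{\it Lemma 3: There are constants $c,C>0$, the same for all half-steps, with the following
property. If a trial step size $\alpha\le(1-\sigma)/\kappa$ is rejected, then some
coordinate $i$ satisfies}
\[
\epsilon_k<x_i<C\alpha\qquad\text{\it and}\qquad g_i>c\rho^2 .
\]
{\it Proof:} In the Appendix.

\subsection{Rates of convergence and stationarity of limit points}
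We can now state the main result.

\medskip
{\it Proposition 1: Algorithms 1, 2 and 3 are well defined, and $f_k$ decreases to a limit
$f^\infty\ge0$. The iterates are bounded, so they have a limit point. Every limit point is
a stationary point of the respective problem and a fixed point of the algorithm. For every
$K\ge1$,
\begin{align}
\text{Algorithms 1, 2:}\qquad
\min_{1\le k\le K}\delta_k^a&\le\frac{f_1-f^\infty}{K},\label{ratea}\\
\text{Algorithm 3:}\qquad
\min_{1\le k\le K}\delta_k^b&\le\frac{3\kappa}{2\sigma}\cdot\frac{f_1-f^\infty}{K}.
\label{rateb}
\end{align}
For all sufficiently large $K$, (\ref{rateb}) holds without the factor $3\kappa/(2\sigma)$.}

\noindent{\it Proof:} In the Appendix.

\medskip
{\it Remark 1: This is \cite[Proposition 3]{GRK}, except that (\ref{rateb}) is stated there
without the factor and with no restriction on $K$. Section 5 shows that this version is
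false. It was derived from $\delta_k^b\le f_k-f_{k+1}$, which fails whenever the iterate
moves, because the convexity of $\phi$ gives $\Delta\le g^Te$.}
\medskip

As in \cite{GRK}, a bound on the distance between successive iterates follows.

\medskip
{\it Corollary 1: Suppose that, for $k\ge1$, the matrices $\bU_k^T\bU_k$ and $\bV_k^T\bV_k$
have eigenvalues at least $l_L\ge0$ and diagonal entries at most $\tau$. Then, with $\sigma$
read as $1/2$ for Algorithms 1 and 2,}
\[
\min_{1\le k\le K}\big(\|\bU_{k+1}-\bU_k\|_F^2+\|\bV_{k+1}-\bV_k\|_F^2\big)
\le\frac{f_1-f^\infty}{\sigma\mu' K},\qquad
\mu'=l_L+\frac{\lambda}{\sqrt{2\tau+\eta^2}} .
\]
{\it Proof:} For $k\ge1$ we have $\bH\succeq\mu'\bI$, so $\mu'$ can serve as $\mu$. Then
$\Delta\ge\sigma\mu'\|e\|^2$, by (\ref{newton}) and (\ref{descent}), or by (\ref{armijo})
and (\ref{three}). Sum over the half-steps. \hfill$\square$

\medskip
The constant printed in \cite[Corollary 2]{GRK} has $2\tau$ in place of
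$\sqrt{2\tau+\eta^2}$, and $1/2$ in place of $\sigma$ for all three algorithms.

\section{A scalar example}
We now show that the factor in (\ref{rateb}) cannot be dropped at any prescribed $K$. The
example covers the value $\sigma=10^{-2}$ used in the experiments of \cite{GRK}. It plays
no part in the proof of Proposition 1.

\medskip
{\it Proposition 2: Let $K\ge1$ and $\sigma\le1/2$. Take $m=n=d=1$, $\lambda=\eta=1$,
$\bY=y=(K/(K+1))^{1/4}$ and $\bU_0=\bV_0=\theta$. For all sufficiently small $\theta>0$,
Algorithm 3 gives $\min_{1\le k\le K}\delta_k^b>(f_1-f^\infty)/K$.}

\noindent{\it Proof:} In the Appendix.
\medskip

In this example every step has $\alpha=1$, stays positive, and exactly minimizes a
quadratic upper bound of the cost. The failure is therefore due neither to the line search
nor to the projection.

\section{Conclusion}
The convergence guarantees of the AIRLS denoising and matrix completion algorithms follow
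from the tangent bound for the square root and a telescoping sum. The same bound handles
the NMF algorithm, once each rejected short step is traced to a single coordinate. The
argument recovers the main result of \cite{GRK} in full, apart from the unit constant in
the NMF rate, which holds for large $K$ but not for every $K$.

\section*{Appendix}
\subsection*{Proof of Lemma 1}
By symmetry it suffices to replace $\bU$ by $\bU-\bE$, where $e=\mathrm{vec}(\bE)$. Let
$\bE_j$ be the $j$th column of $\bE$ and $t_j$ the new value of $s_j$. Since $\PO$ is an
orthogonal projection and $(t_j-s_j)^2\ge0$,
\begin{align*}
\tfrac12\|\bR-\PO(\bE\bV^T)\|_F^2-\tfrac12\|\bR\|_F^2
&\le-\langle\bR\bV,\bE\rangle+\tfrac12\|\bE\bV^T\|_F^2,\\
t_j-s_j\le\frac{t_j^2-s_j^2}{2s_j}&=-\frac{u_j^T\bE_j}{s_j}+\frac{\|\bE_j\|^2}{2s_j}.
\end{align*}
Multiply the second line by $\lambda$, sum over $j$ and add the first line. The left side
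is $\phi(x-e)-\phi(x)$. By (\ref{grad}), the right side is $-g^Te+\frac12e^T\bH e$.
\hfill$\square$

\subsection*{Proof of Lemma 2}
Both sides of each inequality are sums over coordinates, so we treat $F$ and each active
coordinate separately.

On $F$ we have $g_F=\bM_{FF}\,p_F$. By (\ref{spec}), $g_F^Tp_F$ is at least each of
\[
\mu\|p_F\|^2,\qquad \|g_F\|^2/L,\qquad \|g_F\|\,\|p_F\|/\kappa .
\]
These give the three inequalities in turn, because $x\ge0$ implies $|e_i|\le\alpha|p_i|$
and $|\min(x_i,g_i)|\le|g_i|$.

An active coordinate has $g_i>0$ and $e_i=\min(x_i,\alpha g_i/M_{ii})$. As
$\alpha\le1\le L$,
\[
0\le(\alpha/L)\min(x_i,g_i)\le e_i\le\alpha g_i/\mu .
\]
Hence $\mu e_i^2\le\alpha g_ie_i$ and $\alpha\min(x_i,g_i)^2\le Lg_ie_i$. Finally,
$g_ie_i\le\kappa g_ie_i$ since $\kappa\ge1$. \hfill$\square$

\subsection*{Proof of Lemma 3}
Let $C>0$ bound $\|g\|/\mu$ on $\mathcal{S}$ for both factors, so that $\|p\|\le C$.
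Since $e_i=\alpha p_i-[\alpha p_i-x_i]_+$, Lemmas 1 and 2 give
\[
\Delta\ge g^Te-\frac L2\|e\|^2
\ge\Big(1-\frac{\kappa\alpha}{2}\Big)r-\sum_{i\in F}g_i[\alpha p_i-x_i]_+ .
\]
If $\Delta<\sigma r$ and $\kappa\alpha\le1-\sigma$, it follows that
\[
\sum_{i\in F}g_i[\alpha p_i-x_i]_+>\frac{1-\sigma}{2}\,r
\ge\frac{1-\sigma}{2L}\,\alpha\rho^2 .
\]
Let $i$ index the largest term. This term is positive, so $g_i>0$ and
$x_i<\alpha p_i\le C\alpha$. As $i$ is free and $g_i>0$, we have $x_i>\epsilon_k$. The sum
is at most $(m+n)d\,C\alpha g_i$, so $g_i>c\rho^2$ with $c=(1-\sigma)/(2LC(m+n)d)$.
\hfill$\square$

\subsection*{Proof of Proposition 1}
\noindent\textbf{Algorithms 1 and 2.} By (\ref{newton}) and Lemma 1, every half-step has
$\Delta\ge\frac12e^T\bH e\ge0$. Thus all half-steps stay in the compact set $\mathcal{S}$,
the values $f_k$ decrease to some $f^\infty\ge0$, and $\delta_k^a\le f_k-f_{k+1}$. Summing
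over $1\le k\le K$ gives (\ref{ratea}).

Since $\Delta\to0$, (\ref{spec}) gives $e\to0$ and $g=\bH e\to0$. If $(\bU_k,\bV_k)$
converges along a subsequence, then $(\bU_{k+1},\bV_k)$ has the same limit, so both
gradients vanish there. By (\ref{newton}), such a point is fixed.

\medskip
\noindent\textbf{Algorithm 3: descent and rate.} From a non-negative point of $\mathcal{S}$
the line search terminates. Indeed, for small $\alpha$ no entry of $x$ lies in
$(0,C\alpha)$, so Lemma 3 rules out rejection. The accepted step has
$\Delta\ge\sigma r\ge0$. By induction all half-steps stay in $\mathcal{S}$, and $f_k$
decreases to some $f^\infty\ge0$. By Lemma 2,
\[
\tfrac12e^T\bM e+g^Te\le\tfrac32\kappa r\le\gamma\Delta,\qquad
\gamma=\frac{3\kappa}{2\sigma}.
\]
Summing over iterations $J,\dots,K$, where $1\le J\le K$, gives
\[
\min_{1\le k\le K}\delta_k^b\le\gamma\,\frac{f_J-f^\infty}{K-J+1}.
\]
For $J=1$ this is (\ref{rateb}). For $J=\lceil K/2\rceil$ the right side is at most
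$2\gamma(f_J-f^\infty)/K$. Since $f_J$ decreases to $f^\infty$, this is at most
$(f_1-f^\infty)/K$ for all large $K$.

\medskip
\noindent\textbf{Algorithm 3: limit points.} Since $\Delta\to0$, also $r\to0$, and Lemma 2
gives $e\to0$ and $\alpha\rho^2\to0$. We claim that $\rho\to0$.

Suppose instead that $\rho\ge\rho_0>0$ along an infinite sequence of half-steps on the same
factor. Along it $\alpha\to0$, so eventually $\alpha/\beta$ is a rejected trial to which
Lemma 3 applies. This yields coordinates $i=i(k)$ with
\[
\epsilon_k<x_i\to0,\qquad g_i>c\rho_0^2 .
\]
By (\ref{thr}), $\bU_k-\bG_k\to0$ along this sequence. There are two cases.
\begin{enumerate}
\item For $\bU$-steps, $x_i-g_i$ is an entry of $\bU_k-\bG_k$. So $g_i\to0$, a
contradiction. This proves that $\min(\bU_k,\bG_k)\to0$ along the full sequence of iterates.
\item For $\bV$-steps, case 1 gives $\bU_k=\min(\bU_k,\bG_k)+[\bU_k-\bG_k]_+\to0$. As
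$e\to0$, also $\bU_{k+1}\to0$. By (\ref{grad}),
$|g_i|\le\sqrt{2f_0}\,\|\bU_{k+1}\|_F+\lambda x_i/\eta\to0$, again a contradiction.
\end{enumerate}
Thus $\rho\to0$ and $e\to0$. As before, continuity shows that every limit point has
$\min(x,g)=0$ for both factors, so it is stationary.

At such a point $g\ge0$, and $g_i>0$ forces $x_i=0$. Hence $g_F=0$, so $p_F=0$, while every
active coordinate has $x_i=0<p_i$. Therefore $e=0$ in both half-steps, and the point is
fixed. \hfill$\square$

\subsection*{Proof of Proposition 2}
Write $u_k,v_k$ for the scalar iterates, and let $q=y^4$ and $a=y^2(1-y^2)/2$. Here
$\bM=\bH$ is a number $H$. In a $\bU$-step from a positive point $(u,v)$ we have
$H=v^2+(1+u^2+v^2)^{-1/2}$ and $x-p=yv/H>0$. The $\bV$-step is symmetric. So $\alpha=1$
gives $e=p$ and $r=He^2$, whether or not the coordinate is active. By Lemma 1,
$\Delta\ge r/2$. The step is therefore accepted, and it contributes $\frac32He^2$ to
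$\delta_k^b$.

Fix $k\ge1$ and let $\theta\to0$. By induction $H\to1$ in each half-step,
$u_k/\theta\to y^{2k-1}$ and $v_k/\theta\to y^{2k}$. Consequently,
\[
\frac{\delta_k^b}{\theta^2}\to\frac32(1-y^2)^2\big(y^{4k-2}+y^{4k}\big)=3a(1-q)q^{k-1},
\qquad
\frac{f_1-f(0,0)}{\theta^2}\to\frac{y^2+y^4}{2}-y^4=a .
\]
Moreover $f^\infty\ge f(0,0)$. Indeed, for $w=uv\ge0$ we have
$\sqrt{1+u^2+v^2}\ge\sqrt{1+2w}\ge1+w-w^2/2$, and so $f(u,v)-f(0,0)\ge(1-y)w\ge0$.
Since $K(1-q)=q$,
\[
\lim_{\theta\to0}\frac{K}{\theta^2}\min_{1\le k\le K}\delta_k^b
=3aq^K=\frac{3a}{(1+1/K)^K}>a\ge\limsup_{\theta\to0}\frac{f_1-f^\infty}{\theta^2}.
\]
This proves the claim. \hfill$\square$

\end{document}
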